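# The Price of Arbitrary Non-Private Pre-Processing: A Square-Root Law for Trimmed Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent pre-processing can precede a differentially private (DP) mechanism at small cost when its sensitivity is known to be low. We study the cost when nothing is known about its sensitivity. The algorithm may be any black box whose fitted map sends records into the Euclidean unit ball. In exchange, we average its fits over slightly trimmed training sets.

On $n$ records, the fits that omit at most $r$ records can be weighted deterministically so that one record moves the pre-processed dataset by $O(n/\sqrt r)$ in $L_{12}$ distance. This holds on every dataset and in every dimension, and it bounds the privacy cost for all mechanisms satisfying smooth Rényi DP. For $r/n$ below a small constant, no method that approximates such an average can improve the cost by more than a constant factor.

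These weights require exponentially many fits. For training size $m\le n^{1-\gamma}$, with $\gamma>0$ fixed and $n$ large, we give a randomized polynomial-time method that trims an $\eta$ fraction. At constant $\varepsilon$ and inverse-polynomial $\delta$ its cost is $\widetilde O(\sqrt{m/\eta})$, against $O(m)$ for subsample-and-aggregate. This is optimal up to logarithmic factors when $\eta\ge1/m$ is small and the output dimension exceeds a constant multiple of $\eta n/m$.

## 1 Introduction

Sensitive data rarely reach a private algorithm in raw form. Missing entries are imputed, features are denoised, and labels are corrected, often by a model fitted to the same data. One individual can then affect every record that the private algorithm sees, and its guarantee need not extend to the pipeline. Debenedetti et al. [9] turned such dependencies into attacks.

Hu, Sanyal and Schölkopf [14] gave a framework for measuring the damage. For a mechanism that responds smoothly to its input, the privacy loss is governed by the total distance $\tau$ that the pre-processed records move when one raw record changes. They bound this distance for several classical algorithms, under conditions such as an eigengap or few missing values, and leave complex learned pre-processing open. For a neural imputer or denoiser, no useful sensitivity bound is usually available.

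Two generic strategies remain. Group privacy gives $\tau=O(n)$. Subsample-and-aggregate fits the model on disjoint blocks of $m$ records and averages the fits, which gives $\tau=O(m)$. In both cases the cost is linear in the size of the training set. We therefore ask:

> *How small can the privacy cost be made for a pre-processing algorithm with no stability at all?*

The answer is the square root of the training size, provided a small constant fraction of each training set may be discarded.

1. For every algorithm with outputs in a Euclidean unit ball, some weighted average of its fits on at least $n-r$ records has worst-case $\tau\le 2+3n/\sqrt r$ (Theorem 1). No noise is added, so the result applies to pure and Rényi DP. The construction is not efficient.
2. For training size $m$, a small trimmed fraction $\eta\ge1/m$ and output dimension $d\gtrsim\eta n/m$, a cost of $\Omega(\sqrt{m/\eta})$ is unavoidable for any method that approximates a trimmed average (Theorem 2). This bound concerns the true privacy loss, however it is analyzed.
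3. When $m$ is polynomially smaller than $n$, the same rate is attained up to logarithmic factors in polynomial time, under approximate DP (Theorem 3). No efficient deterministic black-box method can do this (Proposition 2).

**Related Work.** Subsample-and-aggregate [22] underlies black-box private prediction [10] and private causal inference with black-box nuisance models [18]. The closest result to Theorem 1 is due to Soloff, Barber and Willett [23, Theorem 6]. They show that uniform bagging stabilizes every bounded Hilbert-valued algorithm *on average over the deleted record*; see also [3]. Privacy needs the worst record, for which uniform bagging has linear cost. Theorem 1 attains the order of their average-case rate in the worst case, by using non-uniform weights.

Privacy wrappers [19, 24] evaluate a real-valued black box on subsets of the data. Here the output is a whole dataset, and all its rows must use the same weights. Chaudhuri et al. [8] down-weight influential records in scalar U-statistics. Aden-Ali et al. [1] use stable projections as pre-processing for node-private graph algorithms.

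The proofs borrow several ideas. Dualizing a Lipschitz problem into one about reversible Markov chains comes from Ball [2], and the forward–backward martingale decomposition comes from [20, 21]. The lower bound uses fingerprinting [6], in the rescaled form of [15]. The efficient algorithm uses tree counters [7, 11] and the idea of retiring individuals whose budget is spent [13, 16]. In those works a person's charge depends only on their own record and past outputs. Ours depends on everyone's records, which is the main difficulty.

## 2 Preliminaries

### 2.1 Differential privacy and smooth mechanisms

A dataset is a tuple $S=(x_1,\dots,x_n)$ whose entries lie in an arbitrary space $\mathcal X$ or are blank. Neighboring datasets differ in one position. Two random variables are $(\varepsilon,\delta)$-*indistinguishable* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its outputs on neighbors are $(\varepsilon,\delta)$-indistinguishable. It is $(\alpha,\varepsilon)$-Rényi DP (RDP) if their Rényi divergence $D_\alpha$ is at most $\varepsilon$. All maps are assumed measurable.

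Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A pre-processed dataset is a matrix $Y\in\mathbb B^n$ with rows $Y_i$. We write $\|\cdot\|$ for the Frobenius norm, $P_z$ for the map that zeroes row $z$, and $d_{12}(Y,Y')=\sum_i\|Y_i-Y_i'\|$ for the $L_{12}$ distance.

**Definition 1** (Smooth RDP [14]). A mechanism $\mathcal A$ is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP if $D_\alpha(\mathcal A(Y)\|\mathcal A(Y'))\le\tilde\varepsilon(\alpha,\tau)$ whenever $d_{12}(Y,Y')\le\tau$.

The Gaussian, Laplace and exponential mechanisms and private gradient descent are SRDP under Lipschitz conditions [14]. The simplest example is
$$\mathcal A_g(Y)=\langle g,Y\rangle+\mathrm{Lap}(2/\varepsilon_0),\qquad g\in\mathbb B^n. \tag{1}$$
It is $\varepsilon_0$-DP and $(\infty,\tau\varepsilon_0/2)$-SRDP. Thus $\tau$ is, up to a constant, the factor by which pre-processing inflates the guarantee.

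### 2.2 Pre-processing algorithms and trimmed ensembles

A *pre-processing algorithm* $\pi$ deterministically maps a dataset to a function $\mathcal X\to\mathbb B$. Blank records are sent to $0$. For $T\subseteq[n]$, let $\pi_T$ be the function fitted after blanking all positions outside $T$, and put
$$F_S(T)=(\pi_T(x_1),\dots,\pi_T(x_n))\in\mathbb B^n .$$
Records outside $T$ are still transformed; they are only excluded from training. A *rate-$p$ subset* contains each index independently with probability $p$.

**Definition 2** (Trimmed ensemble). Let $1\le m\le n$. An $(m,\eta)$-*ensemble* of $\pi$ on $S$ is a matrix $\mathbb E F_S(T)$, where $T\subseteq T_0\subseteq[n]$ are random, $T_0$ is a rate-$m/n$ subset, and $\mathbb E|T_0\setminus T|\le\eta m$.

An ensemble applies the single function $\mathbb E\pi_T$ to all records. For $m=n$ we have $T_0=[n]$. A *wrapper* is an algorithm that takes $S$, has access to $\pi$, and returns a matrix in $\mathbb B^n$.

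## 3 Main Results

### 3.1 Sensitivity of a wrapper

The following notion is an instance of approximate lifting [4].

**Definition 3.** For closed $E\subseteq\mathbb B^n$, let $E^{z,\Delta}$ be the set of $Y'\in\mathbb B^n$ with $\|P_z(Y-Y')\|\le\Delta$ for some $Y\in E$. A wrapper $\mathcal W$ has $(\varepsilon,\delta)$-*sensitivity* $\Delta$ if, whenever $S,S'$ differ only in position $z$,
$$\Pr[\mathcal W(S)\in E]\le e^\varepsilon\Pr[\mathcal W(S')\in E^{z,\Delta}]+\delta\quad\text{for all closed }E. \tag{2}$$
A deterministic wrapper has *sensitivity* $\Delta$ if $\|P_z(\mathcal W(S)-\mathcal W(S'))\|\le\Delta$ for all such pairs.

By Cauchy–Schwarz, $\|P_z(Y-Y')\|\le\Delta$ implies
$$d_{12}(Y,Y')\le 2+\sqrt n\,\Delta. \tag{3}$$

**Lemma 1.** Let $\mathcal W$ have $(\varepsilon,\delta)$-sensitivity $\Delta$, and let $S,S'$ differ only in position $z$. Suppose $\mathcal A(Y)$ and $\mathcal A(Y')$ are $(\varepsilon_1,\delta_1)$-indistinguishable whenever $\|P_z(Y-Y')\|\le\Delta$. Then $\mathcal A(\mathcal W(S))$ and $\mathcal A(\mathcal W(S'))$ are $(\varepsilon+\varepsilon_1,\delta+\delta_1)$-indistinguishable.

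### 3.2 Every pre-processing algorithm has a stable ensemble

**Theorem 1.** For all integers $1\le r\le n$ and $d\ge1$, there is a deterministic rule that maps the table $(F_S(T))_{|T|\ge n-r}$ to a probability distribution $\mu_S$ on $\{T:|T|\ge n-r\}$ with the following property. For every $\pi$, the wrapper
$$\mathcal W(S)=\sum_T\mu_S(T)F_S(T)$$
has sensitivity $3\sqrt{n/r}$. In particular, $d_{12}(\mathcal W(S),\mathcal W(S'))\le2+3n/\sqrt r$ for all neighbors $S,S'$.

*Proof sketch.* By the minimax theorem, it suffices to bound the mean squared change under an arbitrary distribution on neighboring pairs. Such a distribution defines a reversible Markov chain. Run it for $r$ steps and train on the positions that never changed. The resulting fit is admissible at every state on the path. We assign to each state the conditional expectation of this fit, averaged over time. A martingale argument shows that its mean squared change per step is $O(n/r)$. Appendix A gives the proof.

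### 3.3 A matching lower bound

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $1\le m\le n$, $1/m\le\eta\le c$ and $n\le c\,dm/\eta$. Then there is a pre-processing algorithm $\pi$, on a suitable record space, for which the following holds.

Let $\mathcal W$ be any randomized wrapper such that, for every $S$, the expected distance from $\mathcal W(S)$ to the set of $(m,\eta)$-ensembles is at most $\sqrt n/10$. If $0<\varepsilon_0\le1$ and $\mathcal A_g\circ\mathcal W$ is $(1,1/n)$-DP for every mechanism in (1), then
$$1/\varepsilon_0\ \ge\ c\sqrt{m/\eta}.$$

The wrapper may know $\pi$, take unlimited time, and make a constant error on each record. For $m=n$ and $\eta=r/n\le c$, the dimension condition is automatic and the bound reads $1/\varepsilon_0\ge cn/\sqrt r$. Theorem 1 is therefore optimal up to a constant in every dimension.

**Comparison with generic analyses.** Table 1 collects the bounds that need no stability assumption.

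| Method | Training size | Cost | Number of fits |
|---|---|---|---|
| Group privacy | $n$ | $O(n)$ | $1$ |
| Subsample-and-aggregate | $m$ | $O(m)$ | $n/m$ |
| Theorem 1 | at least $(1-\eta)n$ | $O(\sqrt{n/\eta})$ | exponential |
| Theorem 3 | $m\le n^{1-\gamma}$, trimmed by $\eta$ | $\widetilde O(\sqrt{m/\eta})$ | polynomial |
| Theorem 2 | $m$, trimmed by $\eta$ | $\Omega(\sqrt{m/\eta})$ | unrestricted |

*Table 1: Cost for smooth mechanisms, under each theorem's hypotheses. Theorem 3 also spends an additive $(\varepsilon,\delta)$; its row takes $\varepsilon$ constant and $\delta$ inverse-polynomial.*

## 4 Privacy and Accuracy of the Resulting Pipelines

Theorem 1 and Definition 1 immediately give a guarantee with no condition on the data.

**Corollary 1.** If $\mathcal A$ is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP and $\mathcal W$ is the wrapper of Theorem 1, then $\mathcal A\circ\mathcal W$ is $\big(\alpha,\tilde\varepsilon(\alpha,2+3n/\sqrt r)\big)$-RDP. This includes $\alpha=\infty$.

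For example, the mean of a $1$-Lipschitz statistic of the pre-processed records can be released under pure $\varepsilon$-DP with Laplace noise of scale $5/(\varepsilon\sqrt r)$. For $r=\eta n$ this is $O(n^{-1/2})$ at fixed $\eta$ and $\varepsilon$. Group privacy would require noise of constant size.

Trimming and averaging also preserve the quality of pre-processing that minimizes a convex loss. Let $\ell:\mathbb B\times\mathcal X\to[0,1]$ be convex in its first argument. Let $\mathcal C$ be any class of maps $\mathcal X\to\mathbb B$, and write $\ell_i(f)=\ell(f(x_i),x_i)$.

**Proposition 1.** Suppose $S$ has no blanks and each $\pi_T$ minimizes $\sum_{i\in T}\ell_i(f)$ over $f\in\mathcal C$. Every $(m,\eta)$-ensemble $Y$ satisfies
$$\frac1n\sum_i\ell(Y_i,x_i)\le\min_{f\in\mathcal C}\frac1n\sum_i\ell_i(f)+\eta+\mathbb E\sup_{f\in\mathcal C}\Big|\frac1m\sum_{i\in T_0}\ell_i(f)-\frac1n\sum_i\ell_i(f)\Big|.$$

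The last term vanishes for $m=n$. Theorem 1 then loses at most $r/n$ in the objective, however rich $\mathcal C$ is. This covers loss-minimizing PCA, quantization, regression imputation and autoencoding. The averaged map need not itself belong to $\mathcal C$.

## 5 The Square-Root Law in Polynomial Time

### 5.1 Limitations of deterministic wrappers

A covering argument in the style of [24] shows that efficiency requires randomness.

**Proposition 2.** Let $\mathcal X$ be infinite, $m\ge16$, $\eta\le1/16$, and $t=\lfloor(4n/m)\log q\rfloor+1\le n/2$. Suppose a deterministic wrapper accesses $\pi$ only by fitting it on at most $q$ subsets of its input, and always returns an $(m,\eta)$-ensemble. Then for some $\pi$ its sensitivity is at least $\sqrt n/(3t)$.

For polynomial $q$ this is $\Omega(m/(\sqrt n\log n))$, within a logarithm of subsample-and-aggregate.

### 5.2 Flagging influential groups

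**Theorem 3.** For every integer $j\ge2$ there is a constant $C_j$ such that the following holds. Let $\varepsilon,\eta\in(0,1)$, $\delta\in(0,1/2)$, and
$$M=\big(C_j\varepsilon^{-2}\log^5(n/\delta)\big)^{2^j},\qquad 1\le m\le M^{-(j+3)}n^{1-1/j}.$$
For every $\pi$, Algorithm 1 has $(\varepsilon,\delta)$-sensitivity
$$\Delta=\sqrt{\frac{Mm}{\eta n}}.$$
On every dataset, with probability at least $1-\delta$, its output is within $1/n$ of an $(m,\eta)$-ensemble. It uses $n^{O(j)}\log(1/\delta)$ calls to $\pi$ and $d\,n^{O(j)}\log(1/\delta)$ arithmetic operations.

A natural attempt is to run bagging and drop records whose noisy influence is large. But two records may be influential only together, and then dropping one reveals the presence of the other. We therefore keep a counter for every *group* of at most $j$ records, with much lower thresholds for larger groups. A flagged group is removed only from subsamples that contain all of it.

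We subsample in two stages, with rates $a$ and $b$ such that $ab=m/n$. Let $V$ and $Q$ be independent rate-$a$ and rate-$b$ subsets of $[n]$. Put $F=F_S/\sqrt n$ and $G(W)=\mathbb E_QF(W\cap Q)$. For a family $\mathcal F$ of flagged groups, define
$$\mathrm{cl}_{\mathcal F}(V)=V\setminus\bigcup\{A\in\mathcal F:A\subseteq V\},\qquad f(\mathcal F)=\mathbb E_VG(\mathrm{cl}_{\mathcal F}(V)).$$
Let $\mathcal J$ be the family of nonempty sets of at most $j$ non-blank positions. Define the differences, charges and loads by
$$D_BG(W)=\sum_{C\subseteq B}(-1)^{|C|}G(W\setminus C),$$
$$c_B(\mathcal F)=\mathbb E_V\|D_BG(\mathrm{cl}_{\mathcal F}(V))\|^2,\qquad L_A(\mathcal F)=\sum_{B\in\mathcal J,\,B\supseteq A}c_B(\mathcal F).$$

**Algorithm 1: Bagging with flagged groups.** The parameters, counters and Monte Carlo estimates $\hat L_A,\hat f$ are specified in Appendix D.1.

1. Set $\mathcal F_1=\emptyset$.
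2. For $t=1,\dots,R$:
   - For each $A\in\mathcal J$, feed $\hat L_A(\mathcal F_t)/R$ to the noisy counter of $A$.
   - Form $\mathcal F_{t+1}$ by adding to $\mathcal F_t$ every $A$ whose counter exceeds $\theta_{|A|}$.
3. Return $\frac{\sqrt n}{R}\sum_{t=1}^R\hat f(\mathcal F_t)$.

**Corollary 2.** Let $\mathcal W$ be Algorithm 1, under the hypotheses of Theorem 3.

(i) If $\mathcal A$ is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP, then $\mathcal A\circ\mathcal W$ is $(\varepsilon',2\delta)$-DP with
$$\varepsilon'=\varepsilon+\tilde\varepsilon\big(\alpha,2+\sqrt{Mm/\eta}\big)+\frac{\log(1/\delta)}{\alpha-1}.$$

(ii) Add independent $\mathcal N(0,\sigma^2)$ noise to each entry of $\mathcal W(S)$, with $\sigma=\Delta\sqrt{2\log(2/\delta)}/\varepsilon$, and project each row onto $\mathbb B$. Running any $(\varepsilon_0,\delta_0)$-DP algorithm on the result is $(\varepsilon_0+2\varepsilon,\delta_0+2\delta)$-DP.

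Part (i) does not depend on the dimension. Part (ii) covers non-smooth mechanisms such as data synthesizers. It moves each record by at most $\sigma\sqrt d$ in root mean square, which is small once $n$ exceeds $dm/\eta$ by a sufficient polylogarithmic factor. Within the range of Theorem 3, the dimension condition of Theorem 2 is therefore necessary up to such a factor.

## 6 Conclusion

For bounded Euclidean outputs, trimming and averaging reduce the cost of arbitrary pre-processing from linear in the training size to its square root, and this is optimal in the regimes stated above.

The results protect the output of the downstream mechanism and do not permit releasing the fitted map. They are useful when averaging outputs is meaningful, which excludes deduplication and requires learned features to share a coordinate system. The exponents in Theorem 3 are too large for practical use. It remains open whether a polynomial-time wrapper exists for $m=\Theta(n)$, and whether an inefficient deterministic one attains $O(\sqrt{m/\eta})$ for every $m$.

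## References

[1] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.

[2] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*, 1992.

[3] R. F. Barber, R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428.

[4] G. Barthe, T. Espitau, J. Hsu, T. Sato, P.-Y. Strub. ⋆-Liftings for differential privacy. *ICALP*, 2017.

[5] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[6] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[7] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[8] K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. arXiv:2407.04945.

[9] E. Debenedetti et al. Privacy side channels in machine learning systems. arXiv:2309.05610.

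[10] C. Dwork, V. Feldman. Privacy-preserving prediction. *COLT*, 2018.

[11] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[12] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[13] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[14] Y. Hu, A. Sanyal, B. Schölkopf. Provable privacy with non-private pre-processing. arXiv:2403.13041.

[15] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[16] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

[17] R. Latała. Some estimates of norms of random matrices. *Proc. AMS*, 2005.

[18] C. J. Lebeda, M. Even, A. Bellet, J. Josse. Model agnostic differentially private causal inference. arXiv:2505.19589.

[19] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

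[20] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[21] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[22] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[23] J. A. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

[24] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.

# Appendix

Results quoted from the literature carry letters. Results proved here carry numbers.

## A Proof of the stabilization theorem (Theorem 1)

**Lemma A** (Minimax theorem). If a continuous function on a product of two compact convex subsets of Euclidean spaces is convex in the first argument and concave in the second, then its min–max equals its max–min.

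Let $\mathbb B_0\subset\mathbb B$ be a finite net of radius $1/(20\sqrt n)$, and let $\mathcal T=\{T\subseteq[n]:|T|\ge n-r\}$. We use three terms.

- A *table* is a map $\Phi:\mathcal T\to\mathbb B_0^n$. There are finitely many tables.
- An *edge* is a triple $(\Phi,z,\Phi')$ with $P_z\Phi(T)=P_z\Phi'(T)$ for all $T\in\mathcal T$ not containing $z$.
- A *selection* $g$ assigns to each table a point $g(\Phi)\in\operatorname{conv}\{\Phi(T):T\in\mathcal T\}$.

**Lemma 2.** Some selection satisfies $\|P_z(g(\Phi')-g(\Phi))\|^2\le4(n+r)/r$ on every edge.

*Proof.* By Lemma A, it suffices to fix a distribution $w$ on edges and find a selection with
$$\mathcal E:=\mathbb E_{(\Phi,z,\Phi')\sim w}\|P_z(g(\Phi')-g(\Phi))\|^2\le4(n+r)/r .$$
Averaging $w$ with its reversal does not change $\mathcal E$. So assume $w$ is invariant under exchanging $\Phi$ and $\Phi'$.

**The selection.** Draw $X_0$ from the first marginal of $w$. For $s=1,\dots,r$, draw $(z_s,X_s)$ from $w$ conditioned on its first entry being $X_{s-1}$. Each triple $(X_{s-1},z_s,X_s)$ then has law $w$. Put
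$$T^*=[n]\setminus\{z_1,\dots,z_r\}\in\mathcal T,\qquad Y_s=X_s(T^*).$$
Since $z_s\notin T^*$, the matrices $Y_{s-1}$ and $Y_s$ differ only in row $z_s$. For tables in the support of $X_0$, define
$$g(\Phi)=\frac1{2r}\sum_{s=1}^r\Big(\mathbb E[Y_{s-1}\mid X_{s-1}=\Phi]+\mathbb E[Y_s\mid X_s=\Phi]\Big).$$
This is a convex combination of values of $\Phi$. Extend $g$ to a selection arbitrarily on the other tables.

**An identity for $\mathcal E$.** Let $\xi_s=P_{z_s}(g(X_s)-g(X_{s-1}))$ and $u(\Phi)=\mathbb E[\xi_1\mid X_1=\Phi]$. By the symmetry of $w$, we have $\mathbb E[\xi_1\mid X_0=\Phi]=-u(\Phi)$. Hence
$$\mathcal E=\mathbb E\langle g(X_1)-g(X_0),\xi_1\rangle=2\,\mathbb E\langle g(X_0),u(X_0)\rangle .$$
Substituting the definition of $g$ gives
$$r\mathcal E=\sum_{s=1}^r\mathbb E\big[\langle Y_{s-1},u(X_{s-1})\rangle+\langle Y_s,u(X_s)\rangle\big].$$
Set $d_s^+=u(X_{s-1})+\xi_s$ and $d_s^-=u(X_s)-\xi_s$. The matrix $Y_s-Y_{s-1}$ is supported on row $z_s$, where $\xi_s$ vanishes, so $\langle Y_s-Y_{s-1},\xi_s\rangle=0$. Therefore
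$$r\mathcal E=\mathbb E\sum_s\langle Y_{s-1},d_s^+\rangle+\mathbb E\sum_s\langle Y_s,d_s^-\rangle. \tag{4}$$
By the Markov property, $d_s^+$ has mean zero given $(X_0,z_1,\dots,X_{s-1})$. Likewise, $d_s^-$ has mean zero given $(X_s,z_{s+1},\dots,X_r)$. Both are conditional centerings of $\pm\xi_s$, so $\mathbb E\|d_s^\pm\|^2\le\mathcal E$.

**Bounding the two sums.** Let $k_i(s)=|\{t<s:z_t=i\}|$. Define an isometry $\iota_s$ from $(\mathbb R^d)^{[n]}$ into $(\mathbb R^d)^{[n]\times\{0,\dots,r\}}$ by placing row $i$ in slot $(i,k_i(s))$.

Row $i$ of $Y_{s-1}$ is the same for all $s$ with the same value of $k_i(s)$. Put that common row in slot $(i,k_i(s))$, put zero in unused slots, and call the result $\widetilde Y$. At most $n+r$ slots are used, so $\|\widetilde Y\|^2\le n+r$. Moreover,
$$\sum_s\langle Y_{s-1},d_s^+\rangle=\Big\langle\widetilde Y,\sum_s\iota_sd_s^+\Big\rangle .$$
The map $\iota_s$ depends only on $z_1,\dots,z_{s-1}$. Thus the $\iota_sd_s^+$ are martingale differences, and $\mathbb E\|\sum_s\iota_sd_s^+\|^2\le r\mathcal E$. By Cauchy–Schwarz, the first term of (4) is at most $\sqrt{(n+r)r\mathcal E}$.

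The second term has the same bound, by reversing time and using $|\{t>s:z_t=i\}|$ in place of $k_i(s)$. So $r\mathcal E\le2\sqrt{(n+r)r\mathcal E}$, which proves the lemma. ∎

*Proof of Theorem 1.* Fix a selection from Lemma 2, together with convex weights representing each $g(\Phi)$. This finite object depends only on $n,r,d$. Given $S$, round every row of every $F_S(T)$ to $\mathbb B_0$ by a fixed nearest-point rule. Let $\Phi_S$ be the resulting table and $\mu_S$ its weights. Then $\|\mathcal W(S)-g(\Phi_S)\|\le1/20$.

If $S,S'$ differ only in position $z$, then $(\Phi_S,z,\Phi_{S'})$ is an edge. Hence
$$\|P_z(\mathcal W(S)-\mathcal W(S'))\|\le\sqrt{8n/r}+1/10\le3\sqrt{n/r}.$$
The bound on $d_{12}$ follows from (3). ∎

## B Proofs of the lower bounds (Theorem 2 and Proposition 2)

**Lemma B** ([17]). There is an absolute constant $C_0$ such that every $k\times s$ random matrix $Z$ with independent centered entries bounded by $2$ satisfies $\mathbb E\|Z\|_{\rm op}\le C_0(\sqrt k+\sqrt s)$.

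*Proof of Theorem 2.* Let $C$ be a large absolute constant and take $c\le1/C$. Put $\rho=(\eta m)^{-1/2}\le1$ and $s=\lceil C\eta n\rceil$, so that $s\le\min\{n,2C\eta n\}$.

**The algorithm and the data.** A record consists of an index $i\in[n]$ and, optionally, a matrix in $\{\pm1\}^{n\times d}$. The algorithm averages the matrices in its training set, divides by $\rho$, clips the entries to $[-1,1]$, and divides by $\sqrt d$. If there are no matrices, the result is zero. The fitted map sends a record with index $i$ to row $i$ of the result.

Draw $p$ uniformly from $[-1,1]^{n\times d}$. Given $p$, draw independent sign matrices $v_1,\dots,v_s$ with independent entries and mean $\rho p$. In the dataset $S$, record $i$ has index $i$ and carries $v_i$ if $i\le s$. Let $\Theta=p/\sqrt d\in\mathbb B^n$ and $Y=\mathcal W(S)$.

**Every ensemble estimates $\Theta$.** Consider any pair $T\subseteq T_0$ as in Definition 2. The size of $T_0\cap[s]$ has mean $u=sm/n\ge C\eta m\ge C$ and variance at most $u$. By the inequalities of Chebyshev and Markov, except with probability $8/C$,
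$$|T_0\cap[s]|\ge u/2\quad\text{and}\quad|T_0\setminus T|\le u/4 .$$
On this event $|T\cap[s]|\ge C\eta m/4$. Let $Z$ be the $nd\times s$ matrix with columns $v_l-\rho p$. Clipping does not increase the distance to $p$, so on the same event
$$\|F_S(T)-\Theta\|\le\frac{\|Z\|_{\rm op}}{\rho\sqrt{d\,|T\cap[s]|}}\le\frac{2\|Z\|_{\rm op}}{\sqrt{Cd}} .$$
Thus all ensembles lie within $2\|Z\|_{\rm op}/\sqrt{Cd}+16\sqrt n/C$ of $\Theta$. By Lemma B, this has expectation at most $\sqrt n/15$ for large $C$. It follows that $\mathbb E\|Y-\Theta\|\le\sqrt n/6$. Since $\mathbb E\|\Theta\|^2=n/3$ and $\|\Theta\|\le\sqrt n$,
$$\mathbb E\langle Y,\Theta\rangle\ge n/6. \tag{5}$$

**Fingerprinting.** Define, entry by entry,
$$g_l=\frac1{2\sqrt d}\cdot\frac{1-p^2}{1-\rho^2p^2}\,(v_l-\rho p).$$
Given $p$, these entries are independent, centered and bounded by $1/\sqrt d$. In particular $g_l\in\mathbb B^n$.

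Fix one entry, and temporarily write $y,p,v_l$ for its values in $Y,p,v_l$. The function $\varphi(p)=\mathbb E[y\mid p]$ is a polynomial. Differentiating the probabilities $(1+\rho pv_l)/2$ gives
$$\varphi'(p)=\rho\sum_{l=1}^s\mathbb E\Big[y\,\frac{v_l-\rho p}{1-\rho^2p^2}\,\Big|\,p\Big].$$
Integration by parts gives $\mathbb E[(1-p^2)\varphi'(p)]=2\mathbb E[p\varphi(p)]$. Summing over entries yields $\mathbb E\langle Y,\Theta\rangle=\rho\sum_l\mathbb E\langle Y,g_l\rangle$. By (5), some fixed $l$ satisfies
$$\mathbb E\langle Y,g_l\rangle\ge\frac n{6\rho s}\ge\frac{\sqrt{m/\eta}}{12C}. \tag{6}$$

**Using privacy.** Let $S'$ be $S$ with record $l$ blanked, and put $Y'=\mathcal W(S')$ and $g=g_l$. Given $p$, the matrices $Y'$ and $g$ are independent, so $\mathbb E|\langle Y',g\rangle|\le\sqrt{n/d}$.

For each fixed $(p,v_1,\dots,v_s)$, apply $(1,1/n)$-DP of $\mathcal A_g\circ\mathcal W$ to the statistic $\min\{|\cdot|,n\}$, and then average. Since $|\langle Y,g\rangle|\le n$,
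$$
\begin{aligned}
\mathbb E|\langle Y,g\rangle|&\le\mathbb E\min\{|\mathcal A_g(Y)|,n\}+2/\varepsilon_0\\
&\le e\big(\sqrt{n/d}+2/\varepsilon_0\big)+1+2/\varepsilon_0\\
&\le e\sqrt{cm/\eta}+9/\varepsilon_0 .
\end{aligned}
$$
Comparing with (6) and taking $c$ small proves the theorem. ∎

*Proof of Proposition 2.* Fix a unit vector $v$ and a dataset $S$ of distinct records. Run the wrapper with the algorithm whose fits are all identically $v$. Every output row must be $v$.

Consider the queried subsets of size at least $m/4$. The probability that $t$ independent uniform positions miss one of them is at most $qe^{-tm/(4n)}<1$. So we can mark at most $t$ records that meet all these subsets. Define $\pi_T\equiv0$ if the training set has at least $m/4$ records and none is marked, and $\pi_T\equiv v$ otherwise. The run on $S$ is unchanged.

Now replace the marked records by unmarked ones. Every row of an ensemble on the new dataset equals $\Pr[|T|<m/4]\,v$. This probability is at most $4/m+4\eta\le1/2$, by the inequalities of Chebyshev and Markov. The untouched rows therefore move by at least $\sqrt{n-t}/2\ge\sqrt n/3$ in Frobenius norm over at most $t$ replacements. ∎

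## C Proofs for the pipeline guarantees

*Proof of Lemma 1.* Fix an output event $O$ and put
$$h(Y)=(\Pr[\mathcal A(Y)\in O]-\delta_1)_+,\qquad h'(Y)=\min\{1,e^{\varepsilon_1}\Pr[\mathcal A(Y)\in O]\}.$$
If $E\subseteq\{h>u\}$ is closed, then $E^{z,\Delta}\subseteq\{h'>u\}$. By (2) and inner regularity,
$$\Pr[h(\mathcal W(S))>u]\le e^\varepsilon\Pr[h'(\mathcal W(S'))>u]+\delta .$$
Integrating over $u\in(0,1)$ gives one direction of the claim. The other is symmetric. ∎

*Proof of Proposition 1.* By convexity, it suffices to bound $\mathbb E\frac1n\sum_i\ell_i(\pi_T)$. Replacing this average by $\frac1m\sum_{i\in T_0}\ell_i(\pi_T)$ costs at most the last term in the statement. For any fixed $f\in\mathcal C$,
$$\sum_{i\in T_0}\ell_i(\pi_T)\le|T_0\setminus T|+\sum_{i\in T}\ell_i(\pi_T)\le|T_0\setminus T|+\sum_{i\in T_0}\ell_i(f).$$
Divide by $m$ and take expectations. ∎

**Lemma C** ([12]; [5, Theorem A.1]). Two distributions with $D_\alpha\le\varepsilon$ in both directions are $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-indistinguishable. For $\varepsilon<1$ and $\sigma=\Delta\sqrt{2\log(2/\delta)}/\varepsilon$, two Gaussians with covariance $\sigma^2I$ and means within $\Delta$ are $(\varepsilon,\delta)$-indistinguishable.

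*Proof of Corollary 2.* Part (i) follows from Theorem 3, inequality (3), Lemma C and Lemma 1. For (ii), Lemmas C and 1 show that the noisy rows other than $z$ are jointly $(2\varepsilon,2\delta)$-indistinguishable. The noisy wrapper thus has $(2\varepsilon,2\delta)$-sensitivity $0$. Apply Lemma 1 once more. ∎

## D Guarantees of Algorithm 1 (Theorem 3)

### D.1 Parameters, counters and estimates

Set
$$\kappa=C_j\varepsilon^{-2}\log^5(n/\delta),\quad M=\kappa^{2^j},\quad a=M^{-(j+3)},\quad b=\frac m{an},\quad\beta=\frac b{1-b},$$
$$\theta=\frac b{\eta n},\qquad\theta_i=\theta\,\kappa^{2^j-2^{i-1}}\quad(1\le i\le j+1),\qquad\zeta=n^{-(j+3)}.$$
Constants in $O_j(\cdot)$ depend only on $j$, and $C_j$ is chosen large relative to them.

The hypothesis on $m$ gives $1/n\le b\le n^{-1/j}$ and $n\ge M^{j+3}$. Hence $b\le1/(\kappa M)$, and
$$\beta\le2b,\qquad3M\beta\le1,\qquad\theta\ge b/n\ge\max\{b^{j+1},n^{-2}\}.$$
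The thresholds decrease in $i$ and satisfy
$$\theta_1=M\theta/\kappa,\qquad\theta_j\ge\kappa\theta,\qquad\theta_{j+1}=\theta,\qquad\theta_1\theta_{i+1}=\theta_i^2/\kappa. \tag{7}$$

**Counters.** Let $R$ be the least power of two that is at least $n$. Put
$$h=1+\log_2R,\qquad\Gamma=\sqrt{2\log(96n^{j+1}/\delta)},\qquad\sigma_i=\frac{\theta_i}{8h(\Gamma+1)}.$$
For each $A\in\mathcal J$ and dyadic interval $I\subseteq[R]$, at the end of $I$ we record the *node*
$$w_{A,I}=\frac1R\sum_{t\in I}\hat L_A(\mathcal F_t)+\sigma_{|A|}\,\xi_{A,I},$$
where the $\xi_{A,I}$ are independent standard Gaussians. The counter of $A$ after round $t$ is the sum of the at most $h$ nodes in the dyadic decomposition of $[t]$. There are at most $4n^{j+1}$ nodes, so all $|\xi_{A,I}|\le\Gamma$ except with probability $\delta/12$.

**Estimates.** Before the first round, draw $J$ independent triples $(V_k,Q_k,Q_k')$ of independent subsets of $[n]$, with rates $a,b,b$. For a family $\mathcal F$, let $W_k=\mathrm{cl}_{\mathcal F}(V_k)$ and
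$$\hat f=\frac1J\sum_kF(W_k\cap Q_k),\qquad\hat c_B=\frac1J\sum_k\big\langle D_BF(W_k\cap Q_k),D_BF(W_k\cap Q'_k)\big\rangle .$$
Let $\hat L_A$ be the corresponding sum of the $\hat c_B$.

These estimates are unbiased, the summands of $\hat c_B$ are bounded by $4^j$, and $\mathbb E\|\hat f-f\|\le J^{-1/2}$. Apply McDiarmid's inequality and a union bound over the at most $2^{n^j}$ families. For a suitable $J=n^{O(j)}\log(1/\delta)$ and any fixed dataset, except with probability $\delta/24$,
$$\|\hat f(\mathcal F)-f(\mathcal F)\|\le\zeta,\qquad|\hat L_A(\mathcal F)-L_A(\mathcal F)|\le\zeta\qquad\text{for all }\mathcal F\subseteq\mathcal J,\ A\in\mathcal J. \tag{8}$$
Only $R$ families are ever evaluated, which gives the stated running time.

### D.2 Bounds for one run

**Lemma 3.** For any Hilbert-valued $F$, its smoothing $G$, and any $W$,
$$\sum_B\beta^{-|B|}\|D_BG(W)\|^2=\mathbb E\|F(W\cap Q)\|^2 .$$

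*Proof.* This is Parseval's identity on the biased cube. Terms with $B\not\subseteq W$ vanish. Expand $F(W\cap Q)=\sum_{B\subseteq W}\widehat F_B\chi_B$ in the orthonormal basis
$$\chi_B=\prod_{i\in B}\frac{1_{i\in Q}-b}{\sqrt{b(1-b)}}.$$
For $C\subseteq W$, conditioning on $Q\cap C=\emptyset$ gives $G(W\setminus C)=\sum_{B\subseteq C}(-\sqrt\beta)^{|B|}\widehat F_B$. Inclusion–exclusion yields $D_BG(W)=\beta^{|B|/2}\widehat F_B$. ∎

Since $\|F\|\le1$, it follows that $\sum_{|B|\ge i}c_B\le\beta^i$.

Call a run *accurate before round $t$* if (8) holds and $|\xi_{A,I}|\le\Gamma+1$ for all nodes recorded before round $t$. For a quantity $X$ depending on the flagged family, write $\bar X=\frac1R\sum_{s\le t}X(\mathcal F_s)$.

**Lemma 4.** If a run is accurate before round $t\le R$, then:

(i) $\bar L_A\le2\theta_{|A|}$ for all $A\in\mathcal J$;

(ii) the members of $\mathcal F_t$ that contain any given position cover at most $M$ positions;

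(iii) the members of $\mathcal F_t$ cover at most $\eta n$ positions.

*Proof.* After each round before $t$, the counter of $A$ is within $\theta_{|A|}/8+\zeta\le\theta_{|A|}/4$ of its true cumulative load. One round adds at most $\beta/R\le2\theta\le\theta_{|A|}/4$ to that load. Once $A$ is flagged, it is never contained in $\mathrm{cl}_{\mathcal F}(V)$, so $L_A=0$ from then on. This proves (i). It also shows that every $A\in\mathcal F_t$ has $\bar L_A\ge\theta_j/2$.

Each charge appears in at most $2^j$ loads. Therefore
$$\sum_{A\ni z}\bar L_A\le2^j\bar L_{\{z\}}\le2^{j+1}\theta_1,\qquad\sum_A\bar L_A\le2^{j+1}b .$$
The unions in (ii) and (iii) thus have sizes at most $j2^{j+2}\theta_1/\theta_j\le M$ and $j2^{j+2}b/\theta_j\le\eta n$, respectively. ∎

### D.3 Comparing two runs

Let $S'$ be obtained from $S$ by blanking a non-blank position $z$. Primes refer to the run on $S'$, so $\mathcal J'=\{A\in\mathcal J:z\notin A\}$.

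**Lemma 5.** Suppose both runs are accurate before round $t$, and $\mathcal F_s'=\mathcal F_s\cap\mathcal J'$ for all $s\le t$. Put
$$e_A=\frac1R\sum_{s\le t}|\hat L_A(\mathcal F_s)-\hat L'_A(\mathcal F'_s)|.$$
Then $\sum_{A\in\mathcal J'}(e_A/\theta_{|A|})^2=O_j(1/\kappa)$. If $t=R$, the outputs also satisfy $\|P_z(Y-Y')\|\le\Delta/2$.

*Proof.* **One round.** Fix a round $s\le t$ and drop its index. Let $G^\circ=P_zG$, and split $c_B=c_B^\circ+c_B^z$ into the contribution of the other rows and that of row $z$. Lemma 3 applied to row $z$ gives
$$\sum_{B\ne\emptyset}c_B^z\le\beta/n\le2\theta. \tag{9}$$

Let $V'$ be a rate-$a$ subset of $[n]\setminus\{z\}$, and put $W=\mathrm{cl}_{\mathcal F}(V')$ and $W^+=\mathrm{cl}_{\mathcal F}(V'\cup\{z\})$. The cleaned set in the run on $S$ is $W^+$ with probability $a$ and $W$ otherwise. In the run on $S'$ we have $f'=\mathbb EG^\circ(W)$ and $c_B'=\mathbb E\|D_BG^\circ(W)\|^2$ for $z\notin B$.

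For $B\in\mathcal J'\cup\{\emptyset\}$, define
$$q_B=a\,\mathbb E\|D_BG^\circ(W^+)-D_BG^\circ(W)\|^2 .$$
Expanding the square and using Cauchy–Schwarz gives
$$|c_B^\circ-c'_B|\le2\sqrt{a\,c_B'q_B}+q_B,\qquad\|P_zf-f'\|^2\le a\,q_\emptyset. \tag{10}$$

Let $Z$ be the set of positions other than $z$ that share a flagged group with $z$. By Lemma 4, $|Z|\le M$. There are two cases.

- No flagged group containing $z$ lies in $V'\cup\{z\}$. Then $W^+=W\cup\{z\}$, and the difference inside $q_B$ is $D_{B\cup\{z\}}G^\circ(W^+)$.
- Some such group lies in $V'\cup\{z\}$. Then $W^+=W\setminus U$ for some $U\subseteq Z$.

Writing $\nu_B$ for the contribution of the second case, we obtain
$$q_B\le c_{B\cup\{z\}}+\nu_B. \tag{11}$$

**The second case is negligible.** The operators $D_{\{i\}}$ commute and are idempotent, and $I-D_{\{i\}}$ deletes $i$ from the argument. Hence
$$D_BG^\circ(W\setminus U)-D_BG^\circ(W)=\sum_{\emptyset\ne C\subseteq U}(-1)^{|C|}D_{B\cup C}G^\circ(W).$$
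Since $\sum_{C\subseteq Z}M^{-|C|}\le3$, weighted Cauchy–Schwarz bounds the squared norm of this sum by
$$3\sum_{\emptyset\ne C\subseteq Z}M^{|C|}\|D_{B\cup C}G^\circ(W)\|^2 .$$
For a fixed set $H$, the sum of $M^{|C|}$ over pairs with $B\cup C=H$ is at most $(1+2M)^{|H|}\le(3M)^{|H|}$. Separating $|H|\le j$ from $|H|>j$, and using Lemma 3 for the latter, gives
$$\sum_B\nu_B\le3a\sum_{H\cap Z\ne\emptyset}(3M)^{|H|}c_H'\le3a\Big[(3M)^j\sum_{i\in Z}L'_{\{i\}}+(3M\beta)^{j+1}\Big].$$
The set $Z$ only grows over time. Summing over rounds and applying Lemma 4(i), we get
$$\sum_B\bar\nu_B\le3a\big[(3M)^j\cdot2M\theta_1+(6M)^{j+1}\theta\big]=O_j(aM^{j+2}\theta)\le\theta. \tag{12}$$

**The loads.** For $A\in\mathcal J'$, let
$$K_A=\zeta+\sum_{B\in\mathcal J',\,B\supseteq A}\big(c_{B\cup\{z\}}+\nu_B+c_B^z\big).$$
The difference $L_A-L_A'$ consists of the terms $c_B^\circ-c_B'+c_B^z$ with $z\notin B$, together with the charges of sets containing $A\cup\{z\}$. By (8), (10), (11) and Cauchy–Schwarz,
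$$|\hat L_A-\hat L_A'|\le2\sqrt{aL_A'K_A}+2K_A .$$
Summing over rounds and using Lemma 4(i) gives
$$e_A\le2\sqrt{2a\theta_{|A|}\bar K_A}+2\bar K_A .$$

The charges of sets of size $j+1$ total at most $\beta^{j+1}\le2^{j+1}\theta$, and $|\mathcal J|\zeta\le\theta$. Combining these bounds with (9) and (12), we have
$$\bar K_A\le\bar L_{A\cup\{z\}}+O_j(\theta)=O_j(\theta_{|A|+1}),\qquad\sum_A\bar K_A\le2^j\bar L_{\{z\}}+O_j(\theta)=O_j(\theta_1),$$
where $L_{A\cup\{z\}}=0$ if $|A|=j$. By (7),
$$\sum_A\frac{e_A^2}{\theta_{|A|}^2}\le\sum_A\bar K_A\Big(\frac{16a}{\theta_{|A|}}+\frac{8\bar K_A}{\theta_{|A|}^2}\Big)=O_j\Big(\frac{a\theta_1}{\theta_j}+\max_{i\le j}\frac{\theta_1\theta_{i+1}}{\theta_i^2}\Big)=O_j(1/\kappa).$$

**The outputs.** For $t=R$, inequalities (11) and (12) give $\bar q_\emptyset\le\bar L_{\{z\}}+\theta\le3\theta_1$. By (8), (10) and convexity,
$$\|P_z(Y-Y')\|\le\sqrt n\big(\sqrt{3a\theta_1}+2\zeta\big)=\sqrt{3/\kappa}\;\Delta+2\zeta\sqrt n\le\Delta/2 .\qquad∎$$

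### D.4 Proof of Theorem 3

**Sensitivity to blanking.** Let $S,S'$ be as in Section D.3. Use the same Monte Carlo sample in both runs. Condition on this sample and on the Gaussians $\xi_{A,I}$ with $z\in A$, which only the run on $S$ uses.

Call the sequence $w$ of nodes with $A\in\mathcal J'$ the *transcript*, and consider both runs with the same transcript. Whether a group is flagged depends only on its own nodes. So $w$ determines both runs, and $\mathcal F_t'=\mathcal F_t\cap\mathcal J'$ for all $t$.

Given the earlier nodes, node $v$ is Gaussian in both runs, with the same standard deviation. Let $d_v$ be the difference of its two means divided by that deviation. It is a function of the earlier nodes. Let $\Lambda_t$ be the sum of $d_v^2$ over nodes recorded by the end of round $t$, and put
$$\mu^2=\frac{\varepsilon^2}{32\log(12/\delta)}.$$

Suppose that (8) holds for both datasets, that the conditioned Gaussians are bounded by $\Gamma$, and that the transcript's Gaussians are bounded by $\Gamma$ in *one* of the two runs. We show by induction that $\Lambda_t\le\mu^2$ for all $t$, starting from $\Lambda_0=0$.

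If $\Lambda_{t-1}\le\mu^2\le1$, then the Gaussians that produce the earlier nodes in the other run are bounded by $\Gamma+1$. Both runs are thus accurate before round $t$. The intervals on each of the $h$ dyadic levels are disjoint, so Lemma 5 gives
$$\Lambda_t\le h\sum_A\frac{e_A^2}{\sigma_{|A|}^2}=O_j\Big(\frac{h^3\Gamma^2}\kappa\Big)=O_j\Big(\frac{\log^4(n/\delta)}\kappa\Big)\le\mu^2 .$$
This completes the induction. Lemma 5 now also gives $\|P_z(Y-Y')\|\le\Delta/2$.

Under either run, the log-likelihood ratio of the transcript against the other run is $\pm\sum_vd_v\xi_v+\Lambda_R/2$. For every real $\lambda$, the variable $\exp(\lambda\sum_vd_v\xi_v-\lambda^2\Lambda_R/2)$ has mean one. Markov's inequality with $\lambda=\pm\varepsilon/(4\mu^2)$ gives
$$\Pr\Big[\pm\sum_vd_v\xi_v>\frac\varepsilon4,\ \Lambda_R\le\mu^2\Big]\le\exp\Big(-\frac{\varepsilon^2}{32\mu^2}\Big)=\frac\delta{12}.$$

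There are three failure events: inaccurate estimates, a large Gaussian, and the event just bounded. Each has probability at most $\delta/12$. Outside them, the likelihood ratio is at most $e^{\varepsilon/2}$, and the two outputs determined by $w$ are within $\Delta/2$ off row $z$. Integrating over $w$ and the conditioned variables proves (2) for this pair, in both directions, with parameters $(\varepsilon/2,\delta/4)$ and distance $\Delta/2$.

**General neighbors.** Pass through the dataset in which the differing position is blank. Enlargements of closed sets are closed, and $(E^{z,\Delta/2})^{z,\Delta/2}\subseteq E^{z,\Delta}$. Two applications of the blanking bound give (2), because $(1+e^{1/2})\delta/4\le\delta$.

**Accuracy.** With probability at least $1-\delta$, the run is accurate before round $R$. Fix its flagged families. Draw $t$ uniformly from $[R]$, draw fresh $V$ and $Q$, and set
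$$T_0=V\cap Q,\qquad T=\mathrm{cl}_{\mathcal F_t}(V)\cap Q .$$
Then $T_0$ has rate $ab=m/n$. The set $T_0\setminus T$ lies in the union of $\mathcal F_R$, so $\mathbb E|T_0\setminus T|\le\eta m$ by Lemma 4(iii). Hence
$$\mathbb EF_S(T)=\frac{\sqrt n}R\sum_{t=1}^Rf(\mathcal F_t)$$
is an $(m,\eta)$-ensemble. By (8), the output is within $\zeta\sqrt n\le1/n$ of it. ∎
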